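\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\begin{document}

\title{Large Multicuts Force Large Scalar Network Codes in Acyclic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A directed acyclic network can have an arbitrarily large minimum multicut and yet contain no two disjoint source-sink paths. We show that network coding removes this obstruction. Every acyclic network with unit capacities and minimum multicut $\tau$ has a scalar linear code of rate $\Omega(\tau^{1/26})$, over any field with more elements than the rate. Each unit of capacity is used once, and the bound depends on neither the size of the network nor the number of pairs. For acyclic networks with $k$ pairs in which each source is attached to a single node, the multicut is therefore within a factor $O(k^{25/26})$ of the scalar coding rate. This answers a question of Blasiak for that class. We also show that a polynomial loss is unavoidable. In networks with cycles the theorem fails for scalar codes, but it holds for binary convolutional codes.
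\end{abstract}

\section{Introduction}

In the multicut problem we are given a network with $k$ source-sink pairs, and we look for a smallest set of nodes or edges whose removal separates every source from its own sink. For one pair, Menger's theorem explains what a large minimum cut is good for: if no cut has fewer than $r$ elements, then $r$ packets can cross the network at once. It is natural to ask what a large minimum multicut guarantees when there are many pairs.

If packets can be split into arbitrarily small pieces, it guarantees a large multicommodity flow. In directed networks the ratio between the multicut $\tau$ and the flow $\varphi$ can be close to $k$ \cite{Saks}, or polynomial in the size of the network \cite{CK}. With unit capacities, however, $\tau$ is bounded by a polynomial in $\varphi$ \cite{CKR}. Gupta's argument gives $\tau=O(\varphi^2)$ \cite{Gupta}, and Bodwin and Samborska recently lowered the exponent to $3/2$ at the price of a factor subpolynomial in the size of the network \cite{BS}.

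If packets are indivisible and must be routed, it guarantees only one packet. The standard example is a grid \cite{GVY}. Take the nodes $(a,b)$ with $1\le a\le b\le k$, with arcs that increase one coordinate by one, and pair $(1,i)$ with $(i,k)$. The $k$ paths that turn at the nodes $(i,i)$ use each node at most twice, so $\tau\ge k/2$. By planarity, any two source-sink paths meet.

A scalar linear network code also keeps packets whole and uses each node once, but it lets a node send a linear combination of the packets it receives. For multicast, such codes attain the cut bound \cite{LYC,KM,Jaggi}. For multiple pairs, Wang and Shroff characterized when two unit-rate sessions can be served \cite{WS}, and Huang and Ramamoorthy gave sufficient conditions in terms of the connectivity of the individual pairs \cite{HR}.

Blasiak \cite{Blasiak} compared scalar linear codes with the multicut. She found a class of product networks, including those of Saks et al.\ \cite{Saks}, in which the best rate equals the minimum multicut. She then asked whether in general the multicut is at most $o(k)$ times the coding rate. To our knowledge, even a weaker question had not been answered for scalar codes: must the rate tend to infinity with the multicut?

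\subsection{Our Contributions}

We prove that in acyclic networks it must, and that it grows at least polynomially. The terms below are defined in Section~\ref{sec:prelim}.

\begin{thm}\label{thm:main}
There is an absolute constant $c$ with the following property. Let $r\ge1$ be an integer, and let $N$ be a directed network with unit node capacities in which every multicut has at least $c\,r^{26}$ nodes.
\begin{enumerate}
\item If $N$ is acyclic, it has a scalar linear code of rate $r$ over every field with more than $r$ elements.
\item Whether or not it is acyclic, $N$ has a binary convolutional code of rate $r$.
\end{enumerate}
\end{thm}

No individual pair is assumed to be well connected. Each pair may be separable by deleting one node, as in the grid. In particular, for acyclic networks in which each source is attached to a single node, Blasiak's question has a positive answer with scalar codes and a factor of $O(k^{25/26})$ (Corollary~\ref{cor:ok}).

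Two examples show that the form of the theorem is the right one. In a directed network with cycles, the multicut can be at least $k/2$ while every scalar code has rate at most one (Theorem~\ref{thm:cycle}). In an acyclic network, the flow can be at least $k/2$ while every scalar code has rate $O(k^{17/18}\log k)$ (Theorem~\ref{thm:loss}). So part 1 needs acyclicity, and its exponent cannot be lowered to $1+o(1)$.

Theorem~\ref{thm:main} is a statement of Erd\H{o}s--P\'osa type, with a code in place of a packing. Its closest published relatives concern directed cycles. Reed et al.\ \cite{RRST} bounded the minimum feedback vertex set by a non-elementary function of the number of disjoint cycles. Masa\v{r}\'ik et al.\ \cite{MMPRS} obtained a polynomial bound by allowing each vertex to be used twice. Like the latter work, we distinguish between sparsely and densely intersecting paths. In the dense case we use dependent random choice \cite{FS} to find many pairs whose messages can all be multicast to the last stretch of each of their paths. That stretch then does the decoding, and passes a single symbol to the sink.

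\section{Preliminaries}\label{sec:prelim}

We use the node-capacitated instances of \cite{Blasiak}, except that our underlying graph is directed. An undirected edge can be read as two opposite arcs.

\begin{definition}
A \emph{network} $N$ consists of a finite loopless digraph $G=(V,E)$, source-sink pairs $(s_1,t_1),\dots,(s_k,t_k)$ outside $G$, and a function $f$ that attaches each source and each sink to a subset of $V$. It is \emph{acyclic} if $G$ is. A \emph{demand path} is a simple directed path from $f(s_i)$ to $f(t_i)$, labeled with the index $i$. A \emph{multicut} is a subset of $V$ that meets every demand path.
\end{definition}

We write $\tau$ for the minimum size of a multicut. We write $\varphi$ for the value of a maximum \emph{flow}, which is a nonnegative weighting of the demand paths with total weight at most one through each node. Disjoint paths are always node-disjoint, and we identify a path with its node set when convenient.

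Networks with integer edge capacities are included in this model. Split each edge into unit edges and pass to the line digraph. Attach each source to its outgoing edges and each sink to its incoming edges.

\begin{definition}\label{def:code}
A \emph{scalar linear code of rate $r$} over a field $\F$ has messages $x_1,\dots,x_r\in\F$, each assigned to a pair. Node $v$ sends the symbol
\begin{equation}\label{eq:code}
y_v=\sum_{(u,v)\in E}a_{uv}y_u+\sum_{j=1}^r b_{jv}x_j ,
\end{equation}
where the coefficients lie in $\F$. We require that:
\begin{enumerate}
\item the arcs with $a_{uv}\ne0$ form an acyclic digraph;
\item if $x_j$ is assigned to pair $i$, then $b_{jv}=0$ for $v\notin f(s_i)$, and $x_j$ is a fixed linear combination of the symbols $y_v$ with $v\in f(t_i)$.
\end{enumerate}
The largest rate of such a code over any finite field is denoted by $R$.
\end{definition}

These are the codes of \cite{Blasiak}, where condition 1 appears as an ordering of the nodes. The other standard way to handle cycles is to introduce delays \cite{KM}.

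\begin{definition}
A \emph{binary convolutional code of rate $r$} has messages $x_j\in\F_2[[D]]$, and its symbols are defined by \eqref{eq:code} with all coefficients in $D\,\F_2[D]$. Condition 1 is dropped. In condition 2, some $\F_2[D]$-linear combination of the sink's symbols must equal $g\,x_j$ for a fixed nonzero polynomial $g$.
\end{definition}

Because every coefficient is divisible by $D$, the equations have a unique solution. Each node sends one bit per step using a fixed filter, and each message stream is recovered at one bit per step with constant delay.

We pass from cuts to flows with Gupta's bound. Its short proof is repeated for our model at the end of Section~\ref{sec:find}.

\begin{lemma}[Gupta \cite{Gupta}]\label{lem:gupta}
Every network has $\tau\le44\varphi^2$.
\end{lemma}

Finally, for a probability distribution $\rho$ on paths and a set $X\subseteq V$, we write $\rho[X]$ for the probability that a path drawn from $\rho$ meets $X$. This is monotone and subadditive in $X$. The probability of the path $P$ itself is written $\rho(P)$.

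\section{Codes and Collectors}

A sink that is attached to one node hears one symbol, so it cannot decode a multicast of $r$ messages. A path leading to the sink can hear many symbols and add them up along the way. The next definition gives every sink such a path.

\begin{definition}\label{def:coll}
A \emph{collector system of order $r$} consists of demand paths $P_1,\dots,P_r$, with first nodes $u_1,\dots,u_r$, and a nonempty suffix $C_j$ of each $P_j$, such that:
\begin{enumerate}
\item the \emph{collectors} $C_1,\dots,C_r$ are pairwise disjoint;
\item for each $j$, the digraph $G'=G-(C_1\cup\dots\cup C_r)$ contains $r$ disjoint paths that start at $u_1,\dots,u_r$ and end at nodes having an arc into $C_j$.
\end{enumerate}
\end{definition}

The paths in condition 2 may intersect arbitrarily for different values of $j$. Coding resolves these intersections, by the algebraic argument for multicast \cite{KM,Ho}.

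\begin{lemma}\label{lem:code}
A network with a collector system of order $r$ has a binary convolutional code of rate $r$. If it is acyclic, it also has a scalar linear code of rate $r$ over every field with more than $r$ elements.
\end{lemma}

\begin{proof}
Assign $x_j$ to the pair of $P_j$ and inject it at $u_j$. The injection coefficient is $1$ in the scalar case and $D$ in the convolutional case.

Let $A$ be the matrix indexed by the nodes of $G'$ that has a separate indeterminate $a_{uv}$ for each arc of $G'$ and zeros elsewhere. Let $W_j$ be the set of last nodes of the $r$ paths for $C_j$. The transfer matrix from $u_1,\dots,u_r$ to $W_j$ is an $r\times r$ submatrix of $(I-A)^{-1}$. By Jacobi's identity its determinant is $\pm\Delta_j/\det(I-A)$, where $\Delta_j$ is a minor of $I-A$. If we set $a_{uv}=1$ on the $r$ disjoint paths and $a_{uv}=0$ elsewhere, the transfer matrix becomes a permutation matrix. Hence $\Delta_j$ is a nonzero polynomial.

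The product $\Delta_1\cdots\Delta_r$ has degree at most $r$ in each indeterminate. It therefore stays nonzero under some substitution from $\F$ when $|\F|>r$, and under some substitution from the infinite set $D\,\F_2[D]$. In the acyclic case $\det(I-A)=1$, and in the convolutional case $\det(I-A)\equiv1\pmod D$. So all $r$ transfer matrices are invertible. For each $j$ we can thus write
$$x_j=\sum_{w\in W_j}c_{jw}\,y_w$$
with $c_{jw}$ in $\F$ or in $\F_2(D)$, respectively.

For each $w\in W_j$ choose one arc from $w$ into $C_j$. In the scalar case, give this arc the coefficient $c_{jw}$ and give the arcs of $C_j$ the coefficient $1$. The last node of $C_j$ then sends $x_j$.

In the convolutional case, let $g$ be a common denominator of the $c_{jw}$ and give the arcs of $C_j$ the coefficient $D$. If the arc from $w$ enters $C_j$ at a node followed by $d$ further nodes, give it the coefficient $D^{|C_j|-d}g\,c_{jw}$. The last node of $C_j$ then sends $D^{|C_j|}g\,x_j$.

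All remaining coefficients are zero, so the collectors affect neither $G'$ nor one another. The last node of $C_j$ is attached to the sink that wants $x_j$.
\end{proof}

\section{Finding Collectors in Flows}\label{sec:find}

Our main technical result is purely combinatorial, and it holds with or without cycles.

\begin{thm}\label{thm:struct}
There is an absolute constant $c_0$ such that every network with $\varphi\ge c_0r^{13}$ contains $r$ disjoint demand paths or a collector system of order $r$.
\end{thm}

We first draw the consequences.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c=44c_0^2$. Lemma~\ref{lem:gupta} gives $\varphi\ge c_0r^{13}$. If there are $r$ disjoint demand paths, forward one message along each. Otherwise apply Theorem~\ref{thm:struct} and Lemma~\ref{lem:code}.
\end{proof}

\begin{cor}\label{cor:ok}
Every acyclic network has $R=\Omega(\tau^{1/26})$. If moreover each of its $k$ sources is attached to a single node, then $\tau=O(k^{25/26})\cdot R$.
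\end{cor}

\begin{proof}
The first claim follows from Theorem~\ref{thm:main}, since also $R\ge1$ whenever $\tau\ge1$. It gives $\tau=O(\tau^{25/26})\cdot R$. The nodes to which the sources are attached form a multicut, so $\tau\le k$ in the second case.
\end{proof}

The proof of Theorem~\ref{thm:struct} uses two lemmas, which we state now and prove afterwards. The first finds a large family of paths in which most members can reach most others in many different ways.

\begin{definition}
Let $\mu$ be a distribution on paths, and draw $Y$ and $Z$ independently from $\mu$. An ordered pair of paths $(P,Q)$ is \emph{$\theta$-linked} if, with probability at least $\theta$, the digraph $Y\cup Z$ contains a path from a node of $P$ to a node of $Q$.
\end{definition}

\begin{lemma}\label{lem:family}
Let $\mu$ be a distribution on the demand paths of a network that has no $r$ disjoint demand paths. Let $0<\beta\le1$, $p=1/(6r^3)$ and $\theta=\beta p^2/2$. There is a family $K$ of demand paths with $\mu(K)\ge p/2$ such that:
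\begin{enumerate}
\item two paths drawn independently from $\mu$ conditioned on $K$ form a $\theta$-linked pair with probability at least $1-\beta$;
\item $\mu[P]\ge\theta/2$ for every $P\in K$.
\end{enumerate}
\end{lemma}

The second lemma shows that a marked part of a typical path can be entered from the marked parts of many other paths, along connections that disturb few marked parts. From now on $\gamma=1/300$.

\begin{lemma}\label{lem:trial}
Let $\lambda$ and $\nu$ be distributions on paths with $\nu\le2\lambda$. Let $0<\gamma^2\delta\le\eta\le\gamma$, and suppose that $\nu[\{v\}]\le\eta$ for every node $v$. Suppose that each path $P$ in the support of $\nu$ has a marked subset $M_P$ with $\delta\le\lambda[M_P]\le2\delta$. Put
$$h(X)=\Pr_{Q\sim\nu}[M_Q\cap X\ne\emptyset].$$
There is a random \emph{trial} that takes such a path $P$ and either fails, or returns a path $Q$ in the support of $\nu$ and a path $J$ from $M_Q$ to $M_P$. It has the following properties.
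\begin{enumerate}
\item[(a)] If $P\sim\nu$, it fails with probability at most $3\gamma$.
\item[(b)] If $P\sim\nu$, it returns any given $Q$ with probability at most $(2/\eta)\,\nu(Q)$.
\item[(c)] Every returned $J$ has $h(J)\le2\eta$.
\item[(d)] For every fixed $P$ and $X\subseteq V$, the probability that it succeeds and $Q\cup J$ meets $X$ is at most $3\lambda[X]/(\gamma^2\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:struct}]
Suppose that there are no $r$ disjoint demand paths. Put $m=2r$ and
\begin{gather*}
\eta=\frac{\gamma}{m},\quad \beta=\frac{\gamma^2}{256m^2},\quad p=\frac1{6r^3},\quad \theta=\frac{\beta p^2}{2},\\
\delta_1=\frac{\theta}{20},\quad \delta_2=\frac{\gamma^2\delta_1}{72r},\quad \varepsilon=\frac{\gamma^2\delta_2}{24r}.
\end{gather*}
Then $2\varepsilon\le\delta_2\le\delta_1\le\beta\le\eta$. The quantity $2/(p\varepsilon)$ is a constant times $r^{13}$, and we take $c_0$ to be that constant.

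Let $\mu$ be a maximum flow divided by $\varphi$, so that $\mu[\{v\}]\le1/\varphi$ for every node $v$. Let $K$ be given by Lemma~\ref{lem:family}, let $\nu$ be $\mu$ conditioned on $K$, and let $\lambda=(\mu+\nu)/2$. Then $\mu,\nu\le2\lambda$, and every node satisfies
$$\lambda[\{v\}]\le\frac{2}{p\varphi}\le\varepsilon .$$

\smallskip\noindent\textbf{Prefixes and suffixes}

Every $P\in K$ has $\lambda[P]\ge\theta/4=5\delta_1$. Let $B_P$ be its shortest prefix with $\lambda[B_P]\ge\delta_1$, and let $C_P$ be its shortest suffix with $\lambda[C_P]\ge\delta_2$. One node contributes at most $\varepsilon$, so $\lambda[B_P]\le2\delta_1$ and $\lambda[C_P]\le2\delta_2$. Since $2\delta_1+2\delta_2<5\delta_1$, the prefix and suffix do not cover $P$. They are therefore disjoint.

We apply Lemma~\ref{lem:trial} twice.
\begin{itemize}
\item Reverse all arcs, mark the sets $B_P$, and use the parameters $(\delta_1,\gamma)$ for $(\delta,\eta)$. This gives the \emph{out-trial} of $P$. It returns $Q$ and a path $J$ of $G$ from $B_P$ to $B_Q$.
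\item Mark the sets $C_P$ and use the parameters $(\delta_2,\eta)$. This gives the \emph{in-trial} of $P$. It returns $Q'$ and a path $J'$ from $C_{Q'}$ to $C_P$.
\end{itemize}
Below, $h$ is the function from the second application. Exchanging the order of summation gives
\begin{equation}\label{eq:avg}
\E_{Q\sim\nu}\,h(Q)=\E_{P\sim\nu}\,\nu[C_P]\le4\delta_2 .
\end{equation}

\smallskip\noindent\textbf{Choosing the paths}

Draw $P_1,\dots,P_m$ independently from $\nu$, and write $B_i$ and $C_i$ for $B_{P_i}$ and $C_{P_i}$. Each path has an out-trial and an in-trial, and all trials use independent randomness. We define two kinds of defects. Both depend only on the sample $P_1,\dots,P_m$, and not on the outcomes of the trials.

For an index $j$, consider the event that one of the two trials of $P_j$ fails, or that its in-trial returns a set $Q'\cup J'$ that meets $C_l$ for some $l\ne j$. Call $j$ \emph{defective} if this event has probability more than $1/8$ given the sample.

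For $l\ne j$, the path $P_l$ is independent of $P_j$ and its trials. Given these, $C_l$ meets $Q'\cup J'$ with probability at most $h(J')+h(Q')$. By (a), (b), (c) and \eqref{eq:avg}, the unconditional probability of the event is at most
$$6\gamma+m\Bigl(2\eta+\frac{8\delta_2}{\eta}\Bigr)=8\gamma+\frac{8m^2\delta_2}{\gamma}\le9\gamma .$$
By Markov's inequality, $j$ is defective with probability at most $72\gamma=0.24$.

For an ordered pair $i\ne j$, consider the event that the out-trial of $P_i$ returns $Q$, the in-trial of $P_j$ returns $Q'$, and $(Q,Q')$ is not $\theta$-linked. Call $(i,j)$ \emph{defective} if this event has probability more than $1/8$ given the sample, or if $P_j$ meets $B_i\cup C_i$.

Without conditioning, the outcomes of these two trials are independent. By (b) and Lemma~\ref{lem:family}, the event has probability at most
$$\frac2\gamma\cdot\frac2\eta\cdot\beta=\frac1{64m}.$$
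Also, $P_j$ meets $B_i\cup C_i$ with probability at most $2(2\delta_1+2\delta_2)\le1/(8m)$. By Markov's inequality again, $(i,j)$ is defective with probability at most $1/(4m)$.

The expected number of defective indices and pairs is thus at most $0.49m<r$. Fix a sample with at most $r$ of them. Discard every defective index and one index of every defective pair. Keep $r$ of the remaining indices and rename them $1,\dots,r$. For distinct $i,j\le r$, the path $P_j$ now avoids $B_i\cup C_i$. In particular, the sets $B_1,\dots,B_r,C_1,\dots,C_r$ are pairwise disjoint.

\smallskip\noindent\textbf{The suffixes are collectors}

It remains to check condition 2 of Definition~\ref{def:coll}. Suppose that it fails for $j$. By Menger's theorem, there is a set $\Gamma$ of fewer than $r$ nodes of $G'$ that meets every path of $G'$ from $\{u_1,\dots,u_r\}$ to a node with an arc into $C_j$.

One such path is $P_j\setminus C_j$, so $\Gamma$ meets it. This path and the $r-1$ prefixes $B_i$ with $i\ne j$ are pairwise disjoint. Hence $\Gamma$ misses $B_i$ for some $i\ne j$. We will find a walk from $u_i$ to $C_j$ that avoids $\Gamma$ and all other collectors.

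Let $X_0=\Gamma\cup C_1\cup\dots\cup C_r$. Then $\lambda[\Gamma]\le r\varepsilon$ and $\lambda[X_0]\le3r\delta_2$. Run the out-trial of $P_i$ and the in-trial of $P_j$. Each of the following events has probability at most $1/8$:
\begin{enumerate}
\item the out-trial fails;
\item the in-trial fails, or $Q'\cup J'$ meets some $C_l$ with $l\ne j$;
\item $(Q,Q')$ is not $\theta$-linked;
\item $Q\cup J$ meets $X_0$;
\item $Q'\cup J'$ meets $\Gamma$.
\end{enumerate}
The first three bounds hold because $i$, $j$ and $(i,j)$ are not defective. The last two follow from (d), since
$$\frac{9r\delta_2}{\gamma^2\delta_1}=\frac{3r\varepsilon}{\gamma^2\delta_2}=\frac18 .$$
Fix an outcome in which none of the five events occurs.

Let $X=X_0\cup B_Q\cup C_{Q'}$. Then
$$\lambda[X]\le3r\delta_2+2\delta_1+2\delta_2\le3\delta_1 .$$
So the union of two paths drawn from $\mu$ meets $X$ with probability at most $12\delta_1<\theta$. Since $(Q,Q')$ is $\theta$-linked, there is a path $S$ from $Q$ to $Q'$ that contains no node of $X$. In particular, $S$ starts on $Q$ after the prefix $B_Q$, and ends on $Q'$ before the suffix $C_{Q'}$.

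We can therefore start at $u_i$ and move forward along
$$B_i,\quad J,\quad Q,\quad S,\quad Q',\quad J'$$
in turn, ending in $C_j$. Each of these six paths avoids $\Gamma$ and every $C_l$ with $l\ne j$. Stop just before the walk first enters $C_j$. The result is a walk in $G'-\Gamma$ from $u_i$ to a node with an arc into $C_j$, which contradicts the choice of $\Gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:family}]
We begin with a weighted form of Tur\'an's theorem: two independent samples from any distribution $\rho$ on demand paths meet with probability at least $1/r$. To see this, start with the support of $\rho$. Repeatedly select a remaining path $P$ with $\rho[P]$ smallest, and delete all remaining paths that meet it. The paths deleted in one round contribute at most $1$ to $\sum_Q\rho(Q)/\rho[Q]$. The selected paths are disjoint, so this sum is less than $r$. The Cauchy--Schwarz inequality now gives $\sum_Q\rho(Q)\rho[Q]\ge1/r$.

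Apply this first to $\mu$ conditioned on meeting a fixed path $P$, and then to $\mu$ itself. It follows that three independent samples from $\mu$ meet pairwise with probability at least
$$\frac1r\,\E\bigl(\mu[P]^2\bigr)\ge\frac1r\bigl(\E\,\mu[P]\bigr)^2\ge\frac1{r^3}.$$

For any two intersecting paths $Y$ and $Z$, fix a common node $z(Y,Z)=z(Z,Y)$. Let $K(Y,Z)$ be the family of demand paths that meet $Y$ at or before this node, and also meet $Z$ at or after it. If $Y$ and $Z$ are disjoint, let $K(Y,Z)$ be empty. For all $P,Q\in K(Y,Z)$, the digraph $Y\cup Z$ contains a path from $P$ to $Q$.

Three pairwise intersecting paths form the sides of a triangle whose corners are the three chosen nodes. Orient each side along its path, arbitrarily if its corners coincide. Every orientation of a triangle has a corner with one entering side and one leaving side. If these sides are $Y$ and $Z$, then the third path lies in $K(Y,Z)$. There are six ways to assign the three roles, so for independent $Y,Z\sim\mu$ we get
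$$\E\,\mu(K(Y,Z))\ge\frac1{6r^3}=p .$$

We finish by dependent random choice. For a family $K$, let $b(K)$ be the sum of $\mu(P)\mu(Q)$ over the ordered pairs in $K$ that are not $\theta$-linked. Each such pair lies in $K(Y,Z)$ with probability less than $\theta$, so $\E\,b(K(Y,Z))\le\theta$. Also $\E\,\mu(K(Y,Z))^2\ge p^2$. Hence some family $K$ satisfies
\begin{equation}\label{eq:drc}
\mu(K)^2-b(K)/\beta\ge p^2-\theta/\beta=p^2/2 .
\end{equation}
A path with $\mu[P]<\theta/2$ belongs to no $\theta$-linked pair. Removing all such paths from $K$ lowers $\mu(K)^2$ and $b(K)$ by the same amount, so it preserves \eqref{eq:drc}. Finally, \eqref{eq:drc} gives $\mu(K)\ge p/2$ and $b(K)\le\beta\mu(K)^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trial}]
Given $P$, draw a path $H$ from $\lambda$ conditioned on meeting $M_P$. Let $H_P$ be the prefix of $H$ that ends at its first node in $M_P$. The trial fails if
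$$h(H)<\gamma\delta\quad\text{or}\quad h(H_P)<\gamma\,h(H).$$
Otherwise, let $T$ be the shortest suffix of $H_P$ with
$$h(T)\ge\min\{\eta,\gamma\,h(H)\}.$$
Draw $Q$ from $\nu$ conditioned on $M_Q$ meeting $T$. Let $J$ be the part of $T$ from its last node in $M_Q$ to its end.

One node contributes at most $\eta$ to $h$, so $h(T)\le2\eta$. This proves (c).

Next, $h(T)\ge\gamma^2\delta$. So $Q$ meets a set $X$ with probability at most $2\lambda[X]/(\gamma^2\delta)$. The path $H$, which contains $J$, meets $X$ with probability at most $\lambda[X]/\delta$. This proves (d).

Now let $P\sim\nu$. A pair $(P,H)$ in which $H$ meets $M_P$ occurs with probability at most $\nu(P)\lambda(H)/\delta$. Thus $H$ occurs with probability at most $\lambda(H)h(H)/\delta$, and the first kind of failure has probability at most $\gamma$.

For fixed $H$, consider the paths $P$ that cause the second kind of failure. Their marked sets all meet the longest of their prefixes $H_P$. Their total weight under $\nu$ is therefore at most $\gamma h(H)$. So the second kind of failure has probability at most
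$$\frac\gamma\delta\sum_H\lambda(H)h(H)=\frac\gamma\delta\,\E_{P\sim\nu}\lambda[M_P]\le2\gamma .$$
This proves (a).

Finally, $h(T)\ge\eta\,h(H)$, because $h(H)\le1$ and $\eta\le\gamma$. A given $Q$ can be returned only if $H$ meets $M_Q$. Its probability is therefore at most
$$\sum_{H:\,H\cap M_Q\ne\emptyset}\frac{\lambda(H)h(H)}{\delta}\cdot\frac{\nu(Q)}{\eta\,h(H)}\le\frac2\eta\,\nu(Q).$$
This proves (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gupta}]
We may assume that there is a demand path, so $\varphi\ge1$. By linear programming duality there are node weights $\ell\ge0$ of total $\varphi$ such that every demand path has weight at least $1$. First delete the at most $8\varphi$ nodes of weight at least $1/8$.

While some pair $i$ is still connected, proceed as follows. Let $U$ be the set of nodes on walks from $f(s_i)$ to $f(t_i)$ in the current digraph. Let $d(v)$ be the least weight of a current path from $f(s_i)$ to $v$. For $\xi\in[3/8,5/8]$, the set
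$$\{v\in U: d(v)-\ell(v)<\xi\le d(v)\}$$
meets every path from a node of $U$ with $d<\xi$ to a node of $U$ with $d\ge\xi$. In particular it separates pair $i$. By averaging, it has at most $4\ell(U)$ nodes for some $\xi$. Delete it.

In this round, a surviving node of $U$ with $d<\xi$ loses descendants of weight at least $3/8$. A surviving node of $U$ with $d\ge\xi$ loses ancestors of weight at least $1/4$. So each node belongs to $U$ in at most $8\varphi+1$ rounds. In total we delete at most $8\varphi+4\varphi(8\varphi+1)\le44\varphi^2$ nodes.
\end{proof}

\section{Limits of Scalar Codes}

We first show that part 1 of Theorem~\ref{thm:main} and Corollary~\ref{cor:ok} do not extend to arbitrary digraphs.

\begin{thm}\label{thm:cycle}
For every $k\ge2$ there is a directed network with cycles and with $k$ pairs, each terminal attached to a single node, such that $\tau\ge k/2$ and $R=1$.
\end{thm}

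\begin{proof}
The digraph is a cylindrical grid. Its nodes are the pairs $(d,a)$ with \emph{ring} $d\in\{1,\dots,k\}$ and \emph{angle} $a\in\Z_{2k}$. It has all arcs $(d,a)\to(d,a+1)$. For $d<k$, it also has the arcs $(d,a)\to(d+1,a)$ for even $a$ and $(d+1,a)\to(d,a)$ for odd $a$. Attach $s_i$ to $(1,2i)$ and $t_i$ to $(1,2i-1)$.

Pair $i$ has a path that goes in to ring $i$, follows that ring, and comes back out at angle $2i-1$. These $k$ paths use each node at most twice, so $\tau\ge k/2$.

Each pair can carry at most one message, since its sink hears one symbol. A pair that carries a message has a demand path whose arcs all have nonzero coefficients. It thus suffices to show that demand paths $P$ and $Q$ of pairs $i<j$ always have a directed cycle in their union.

Unroll the cylinder into a planar strip with angles in $\Z$. Two paths in the strip must meet if their ends alternate along the boundary row $d=1$. The angle never decreases along a path, and along a demand path it increases by an amount congruent to $-1$ modulo $2k$. If this amount exceeded $2k$, a lift of the path would meet its own translate by $2k$, and the path would not be simple. So the increase is exactly $2k-1$.

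Let $P^0$, $Q^0$ and $P^1$ be the lifts that start at angles $2i$, $2j$ and $2i+2k$. Then $P^0$ and $Q^0$ share a node $v$ with angle in $[2j,\,2i+2k-1]$. Likewise $Q^0$ and $P^1$ share a node $w$ with angle in $[2i+2k,\,2j+2k-1]$. So $Q^0$ leads from $v$ to $w$, and $P^1$ leads from $w$ to the translate of $v$ by $2k$. This walk projects to a closed walk of positive length in $P\cup Q$.
\end{proof}

The next example shows that a polynomial loss is needed even when all pairs can be routed using each node at most twice. It forces paths to be unique by labeling arcs with vectors, in the spirit of the labeling scheme in \cite{CK}. The obstruction to coding is the simplest case of the network sharing bound \cite{KTA}.

\begin{thm}\label{thm:loss}
For infinitely many $k$ there is an acyclic network with $k$ pairs, each terminal attached to a single node, such that $\tau\ge\varphi\ge k/2$ and $R=O(k^{17/18}\log k)$.
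\end{thm}

\begin{proof}
Let $L$ be a large even integer, and let
$$\Lambda=\Z_{L^2}\times\Z_{L^3}\times\Z_{L^4}\times\Z_{L^5}\times\Z_{L^3}.$$
For $t,a\in\{1,\dots,L\}$ put $g_t(a)=(a,a^2,a^3,a^4,ta)$. A \emph{line} consists of a start $x\in\Lambda$ and a \emph{direction} $a\in\{1,\dots,L\}$. Its position at time $t$ is $x+g_1(a)+\dots+g_t(a)$. There are $k=L^{18}$ lines. At each time, each position is occupied by one line of every direction.

For each position and each time $1,\dots,L-1$, match these $L$ lines by an independent uniformly random perfect matching. Create one node for each matched pair. Give each line a private first node at time $0$ and a private last node at time $L$, and join its consecutive nodes by arcs. Each line defines a pair, attached to its first and last nodes. The network is acyclic and each node lies on at most two lines, so $\varphi\ge k/2$.

\smallskip\noindent\textbf{Matched lines cannot both be served}

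Suppose that lines $i$ and $j$ are matched at a node $v$ at time $t$. We claim that every path from the first node of either line to the last node of either line passes through $v$.

Let such a path have directions $c_1,\dots,c_L$. There is a path with the same ends that passes through $v$, using a direction $a$ for $t$ steps and then a direction $b$, possibly equal to $a$. The two paths have the same displacement in $\Lambda$. Each coordinate of a displacement lies between $1$ and its modulus, so the displacements are also equal in $\Z^5$.

The first four coordinates give $\sum_s(c_s-a)^2(c_s-b)^2=0$, so each $c_s$ is $a$ or $b$. If $a\ne b$, the first coordinate shows that exactly $t$ steps have direction $a$. The fifth shows that their indices sum to $1+\dots+t$, so they are the first $t$ steps. A path is determined by its first node and its directions, and the claim follows.

Now set the messages of all other pairs to zero. By the claim, the symbols heard by $t_i$ and $t_j$ are both multiples of $y_v$. So at most one of the two pairs carries a message. No pair carries two messages, and hence $R$ is at most the size of a largest set of lines with no two matched.

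\smallskip\noindent\textbf{Large sets contain matched lines}

Let $q=\lceil8\ln L\rceil$, and fix a set of $qk/L$ lines. Suppose that $n$ of them share a position at some time. Revealing their partners one by one shows that no two of them are matched there with probability at most
$$\prod_{l=0}^{n-1}\Bigl(1-\frac lL\Bigr)\le e^{-n(n-1)/(2L)} .$$
There are $(L-1)k/L\ge k/2$ matchings, and the average value of $n$ is $q$. By convexity, the set has no matched pair with probability at most $e^{-kq^2/(8L)}$. The number of such sets is at most
$$(eL/q)^{qk/L}<L^{qk/L}\le e^{kq^2/(8L)} .$$
So for some choice of the matchings every such set contains a matched pair. For this choice $R<qk/L=O(k^{17/18}\log k)$.
\end{proof}

\section{Conclusions and Open Questions}

In an acyclic network with unit capacities, either a few nodes separate all pairs, or many whole packets can be delivered in a single use of the network. The best exponent $\alpha$ in a bound $\tau=O(R^\alpha)$ for these networks lies between $18/17$ and $26$. We have not tried to optimize either number.

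Corollary~\ref{cor:ok} gives a factor $o(k)$ when each source is attached to one node. Does a factor $o(k)$ hold for scalar codes in all acyclic networks, where $\tau$ may be far larger than $k$? Can the scalar codes of Theorem~\ref{thm:main} be made binary, like Blasiak's code for the construction of Saks et al.? Finally, for networks whose underlying graph is undirected, as in \cite{Blasiak}, our proof gives only the convolutional code. The example of Theorem~\ref{thm:cycle} relies on one-way rings, so it does not rule out a scalar code there.

\begin{thebibliography}{99}

\bibitem{Saks}
M.~Saks, A.~Samorodnitsky, and L.~Zosin, ``A lower bound on the integrality gap for minimum multicut in directed networks,'' \emph{Combinatorica}, vol.~24, pp.~525--530, 2004.

\bibitem{CK}
J.~Chuzhoy and S.~Khanna, ``Polynomial flow-cut gaps and hardness of directed cut problems,'' \emph{J. ACM}, vol.~56, no.~2, 2009.

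\bibitem{CKR}
J.~Cheriyan, H.~Karloff, and Y.~Rabani, ``Approximating directed multicuts,'' in \emph{Proc. FOCS}, 2001, pp.~320--328.

\bibitem{Gupta}
A.~Gupta, ``Improved results for directed multicut,'' in \emph{Proc. SODA}, 2003, pp.~454--455.

\bibitem{BS}
G.~Bodwin and L.~Samborska, ``Improved upper bounds for the directed flow-cut gap,'' arXiv:2604.03412, 2026.

\bibitem{GVY}
N.~Garg, V.~V. Vazirani, and M.~Yannakakis, ``Primal-dual approximation algorithms for integral flow and multicut in trees,'' \emph{Algorithmica}, vol.~18, pp.~3--20, 1997.

\bibitem{LYC}
S.-Y.~R. Li, R.~W. Yeung, and N.~Cai, ``Linear network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~2, pp.~371--381, 2003.

\bibitem{KM}
R.~Koetter and M.~M\'edard, ``An algebraic approach to network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol.~11, no.~5, pp.~782--795, 2003.

\bibitem{Jaggi}
S.~Jaggi, P.~Sanders, P.~Chou, M.~Effros, S.~Egner, K.~Jain, and L.~Tolhuizen, ``Polynomial time algorithms for multicast network code construction,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~6, pp.~1973--1982, 2005.

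\bibitem{WS}
C.-C. Wang and N.~B. Shroff, ``Pairwise intersession network coding on directed networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~8, 2010.

\bibitem{HR}
S.~Huang and A.~Ramamoorthy, ``A note on the multiple unicast capacity of directed acyclic networks,'' arXiv:1101.3285, 2011.

\bibitem{Blasiak}
A.~Blasiak, ``Multicut lower bounds via network coding,'' arXiv:1305.3869, 2013.

\bibitem{RRST}
B.~Reed, N.~Robertson, P.~Seymour, and R.~Thomas, ``Packing directed circuits,'' \emph{Combinatorica}, vol.~16, pp.~535--554, 1996.

\bibitem{MMPRS}
T.~Masa\v{r}\'ik, I.~Muzi, M.~Pilipczuk, P.~Rz\c{a}\.zewski, and M.~Sorge, ``Packing directed cycles quarter- and half-integrally,'' arXiv:1907.02494, 2019.

\bibitem{FS}
J.~Fox and B.~Sudakov, ``Dependent random choice,'' \emph{Random Structures \& Algorithms}, vol.~38, pp.~68--99, 2011.

\bibitem{Ho}
T.~Ho, M.~M\'edard, R.~Koetter, D.~R. Karger, M.~Effros, J.~Shi, and B.~Leong, ``A random linear network coding approach to multicast,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~10, pp.~4413--4430, 2006.

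\bibitem{KTA}
S.~Kamath, D.~Tse, and V.~Anantharam, ``Generalized network sharing outer bound and the two-unicast problem,'' in \emph{Proc. NetCod}, 2011.

\end{thebibliography}
\end{document}
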